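\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{\bf A Short Proof of the EM Error Bound for Heterogeneous Network Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cascade data can be used to estimate two latent diffusion networks by an EM
algorithm. Yuan, Huang and Adeel bound the error of its iterates, under
concentration and curvature assumptions, when the mean posterior varies slowly
with the parameters. We give a short proof of this bound with its three oracle
estimation terms removed. The key fact is that every change of a posterior
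probability is dominated by the change caused by the mixing probability alone.
The proof works on any closed convex restriction of the two network spaces that
contains the truth and on which scores, hazard ratios and likelihood ratios are
bounded by a constant $R$. For exponential, power-law and Rayleigh
transmission, the original assumptions imply that such an $R$ exists. Our
threshold for slow variation depends on $R$, and takes the original form when
the upper curvature constant is chosen to be at least $R$. Examples show that
the hypotheses can be met and that this proviso cannot be dropped. On the
unrestricted parameter space the original curvature hypotheses are
contradictory, so there the theorem holds as printed, but vacuously.
\end{abstract}

\section{Introduction}

A cascade records when the members of a population adopt an idea or catch a
disease, but not who passed it to whom. A standard way to recover the hidden
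network is to treat transmission times as survival data
\citep{gomez2011,daneshmand2014}. \citet{yha2025}, abbreviated YHA below, extend
this approach to two networks, between which each node chooses afresh in each
cascade. They fit the model by a constrained EM algorithm. Their main result,
Theorem~4.1 of their paper, bounds the error of the $m$-th iterate from an
arbitrary starting point. We call it the YHA theorem.

YHA compare the iterates with an oracle estimator, allow a failure probability
for each iteration, and add separate oracle rates for the sparse network, the
low-rank network and the mixing probabilities. The version of their paper
available to us omits the proof, so we take this outline from the theorem and
the discussion following it. A basic difficulty is that the iterates depend on
the data. General analyses of EM handle this by uniform concentration or by
fresh samples at each step \citep{bwy2017,wang2014,yi2015}. The closest to ours
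is that of \citet{wu2016}, who contract the sample iterates directly towards the
truth, assuming concentration uniformly over a ball. These results do not apply
directly here. YHA assume concentration only at fixed parameters, and smoothness
only for the \emph{mean} posterior, in which changes of opposite sign can cancel.

In this paper, we remove both obstacles with one comparison. A posterior
probability increases with the mixing probability, so its change in that
direction involves no cancellation. Cascade by cascade, this single nonnegative
quantity dominates the change in every other direction. Concentration is
therefore needed at only three fixed parameter values. The proof has no oracle
rates, no low-rank geometry, no covering argument and no union bound over
iterations. Its only external tool is the matrix Chernoff inequality
\citep{tropp2012}. The concluding contraction step is that of \citet{bwy2017}
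and \citet{wu2016}. The principle that small overlap makes EM fast appears in
\citet{ma2000}, and multiplicative control of the logistic derivative is
familiar from \citet{bach2010}.

The statement needs some care. On the full parameter space of YHA the assumed
curvature bounds cannot hold, which settles the printed theorem for an
uninformative reason (Proposition~\ref{prop:full}). Our proof does not use this.
We allow the two network spaces to be replaced by arbitrary closed convex subsets
containing the truth, and impose the same assumptions there. We use a regularity
constant $R$, which exists automatically for the three transmission models of
YHA and is a hypothesis for other hazards. YHA introduce their upper curvature
constant $\gamma_u$ only as some finite bound. If it is chosen with
$\gamma_u\ge R$, we obtain their statement with the same dependence of all
constants (Corollary~\ref{cor}). For smaller $\gamma_u$ we obtain the same
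inequality, with a smallness threshold that also depends on $R$.
Section~\ref{sec:ex} shows that some such dependence is necessary.

\section{Directed graph model for cascade data}

A cascade on $N$ nodes is a vector $t\in[0,T]^N$ of activation times. A random
source is activated at time $0$, and $t_i=T$ means that node $i$ was not
activated. An edge $j\to i$ of weight $e\ge0$ transmits with hazard
$H(s\mid t_j,e)$ and survival function
$S(s\mid t_j,e)=\exp\{-\int_{t_j}^sH(u\mid t_j,e)\,du\}$. Weight zero means no
transmission.

As in the YHA theorem, we assume throughout that $H$ is concave and $S$ is
log-concave in $e$. Then $-\log S$ is both concave and convex in $e$ and vanishes
at $e=0$. It is therefore linear, and we may write
$H(s\mid t_j,e)=e\,\phi(s,t_j)$. In terms of the lag $x=s-t_j>0$, the exponential
(Exp), power-law (Pow) and Rayleigh (Ray) models have $\phi=1$,
$\phi=x^{-1}\mathbf 1\{x>x_0\}$ with a delay $x_0>0$, and $\phi=x$, respectively.

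Given the source, the likelihood is a product over nodes. If $\theta$ is the
column of weights entering node $i$, the factor of that node is
\[
p(\theta)=\lambda(\theta)e^{-\Lambda(\theta)},\qquad
\Lambda(\theta)=\sum_{j:t_j<t_i}\theta_j\int_{t_j}^{t_i}\phi(s,t_j)\,ds .
\]
Here $\lambda(\theta)=\sum_{j:t_j<t_i}\theta_j\phi(t_i,t_j)$ if $0<t_i<T$, and
$\lambda\equiv1$ otherwise. The gradients of $\lambda$ and $\Lambda$ do not
depend on $\theta$, so
\begin{equation}\label{eq:hess}
-\nabla^2\log p(\theta)=\frac{\nabla\lambda\,\nabla\lambda^\top}{\lambda(\theta)^2}.
\end{equation}

\section{Method}

\subsection{Double mixture model}

The parameter $\Omega=(\Theta,\Psi,\pi)$ consists of two nonnegative $N\times N$
matrices and a vector of probabilities. We observe $C$ independent cascades
generated under $\Omega^\star$. In cascade $c$, node $i$ draws an unobserved
indicator $Z_i^c\sim\mathrm{Bern}(\pi_i)$, independently of the source and of the
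other indicators. It uses column $\Theta_{\cdot i}$ if $Z_i^c=1$ and column
$\Psi_{\cdot i}$ otherwise. With $p_i^c$ denoting its likelihood factor, the
posterior probability of $Z_i^c=1$ is
\[
w_i^c(\Omega)=\frac{\pi_i\,p_i^c(\Theta_{\cdot i})}
{\pi_i\,p_i^c(\Theta_{\cdot i})+(1-\pi_i)\,p_i^c(\Psi_{\cdot i})}.
\]
This depends only on the block $\Omega_i=(\Theta_{\cdot i},\Psi_{\cdot i},\pi_i)$.
A bar denotes the average over $c$, so that $\bar w(\Omega)\in\mathbb R^N$.
Unmarked norms are Euclidean or Frobenius, and
$\|\Omega\|^2=\sum_i\|\Omega_i\|^2$.

\subsection{Model estimation}

YHA let $\Theta$ range over the set $\Xi_\Theta$ of matrices with entries in
$[0,\beta_1]$ that are supported on a given graph. They let $\Psi$ range over the
set $\Xi_\Psi$ of matrices with entries in $[0,\beta_2]$ and nuclear norm
$\|\Psi\|_\star\le\rho$, where $\rho>0$. We work on any set
\[
K=K_\Theta\times K_\Psi\times[\epsilon,1-\epsilon]^N\ni\Omega^\star,
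\qquad 0<\epsilon<\tfrac12,
\]
with $K_\Theta\subseteq\Xi_\Theta$ and $K_\Psi\subseteq\Xi_\Psi$ closed and
convex. An entry is \emph{free} if it is not constant on $K$. All derivatives are
taken in the free entries. Define
\begin{align*}
Q_1(\Theta\mid\Omega')&=\frac1C\sum_{c,i}w_i^c(\Omega')\log p_i^c(\Theta_{\cdot i}),\\
Q_2(\Psi\mid\Omega')&=\frac1C\sum_{c,i}\bigl(1-w_i^c(\Omega')\bigr)\log p_i^c(\Psi_{\cdot i}),
\end{align*}
where terms of weight zero are omitted. The EM update $M(\Omega')$ consists of
the maximizers of these functions over $K_\Theta$ and $K_\Psi$, together with the
maximizer of $\sum_i\{\bar w_i(\Omega')\log\pi_i+(1-\bar w_i(\Omega'))\log(1-\pi_i)\}$
over $[\epsilon,1-\epsilon]^N$. The latter is the projection of $\bar w(\Omega')$
onto this cube. The iterates $\Omega^{(m+1)}=M(\Omega^{(m)})$ use the same
sample at every step. The oracle estimator is $\hat\Omega=M(\Omega^\star)$.

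\subsection{Model regularity}

We call $R\ge1/\{\epsilon(1-2\epsilon)\}$ a \emph{regularity constant} if the
following holds almost surely for each node and each of the two networks. Either
$p$ vanishes at all columns allowed by $K$, or it is positive at all of them and
any two allowed columns $\theta,\theta'$ satisfy
\begin{equation}\label{eq:R}
\|\nabla\log p(\theta)\|\le R,\qquad p(\theta)\le R\,p(\theta'),\qquad
\lambda(\theta)\le R\,\lambda(\theta').
\end{equation}
Any number larger than a regularity constant is again one.

\section{Theory}

We first restate the assumptions of YHA on the set $K$. Derivatives of $Q_1$ and
$Q_2$ refer to the first argument.

\begin{assumption}\label{a1}
There are tolerances $\epsilon_\Theta,\epsilon_\Psi,\epsilon_\pi$, depending on
$(C,\delta)$, such that for each fixed $\Omega,\Omega'\in K$ and $0<\delta<1$,
with probability at least $1-\delta$,
\begin{gather*}
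\|\nabla Q_1(\Theta\mid\Omega')-\E\nabla Q_1(\Theta\mid\Omega')\|\le\epsilon_\Theta,\qquad
\|\nabla Q_2(\Psi\mid\Omega')-\E\nabla Q_2(\Psi\mid\Omega')\|\le\epsilon_\Psi,\\
\|\bar w(\Omega')-\E\bar w(\Omega')\|\le\epsilon_\pi .
\end{gather*}
\end{assumption}

\begin{assumption}\label{a2}
There is $\kappa_\pi>0$ such that
$\|\E\bar w(\Omega)-\E\bar w(\Omega')\|^2\le\kappa_\pi\|\Omega-\Omega'\|^2$ for
all $\Omega,\Omega'\in K$.
\end{assumption}

\begin{assumption}\label{a3}
Almost surely, for all parameters in $K$, the Hessians of $-Q_1$ and $-Q_2$
formed from a single cascade have eigenvalues at most $L$.
\end{assumption}

The exceptional event in Assumption~\ref{a1} may vary with $(\Omega,\Omega')$.
The YHA theorem also involves constants $0<\gamma_l<\gamma_u<\infty$ such that,
for all parameters in $K$,
\begin{equation}\label{eq:curv}
\gamma_lI\preceq-\E\nabla^2Q_k\preceq\gamma_uI,\qquad k=1,2.
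\end{equation}
Finally, $\eta^2>0$ is the largest second moment of the weighted scores
$w_i^c\nabla\log p_i^c(\Theta_{\cdot i})$ and
$(1-w_i^c)\nabla\log p_i^c(\Psi_{\cdot i})$.

The YHA theorem concerns $K_\Theta=\Xi_\Theta$ and $K_\Psi=\Xi_\Psi$. Besides the
above and positivity of the source probabilities, it assumes
1)~$\kappa_\pi\le\kappa_0$ for a constant
$\kappa_0(\gamma_l,\gamma_u,\eta)\le\min\{\sqrt{\gamma_l},4\gamma_u^2/\eta^2\}$,
2)~$C$ is at least a constant times $\log\{(N^2m/\delta)^{L/\gamma_l}\}$, and
3)~$\rho\le\|\Psi^\star\|_\star$. It asserts that, for some
$\kappa(\kappa_\pi,\gamma_l,\gamma_u,\eta)\in(0,1)$ and with probability at least
$1-15\delta$,
\begin{equation}\label{eq:yha}
\begin{split}
\|\Omega^{(m)}-\Omega^\star\|^2\le{}&2\kappa^m\|\Omega^{(0)}-\hat\Omega\|^2
+\frac{\Delta}{\eta^2\kappa_\pi}(\epsilon_\Theta^2+\epsilon_\Psi^2)
+\frac{12}{1-\kappa}\epsilon_\pi^2\\
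&+\Bigl(2+\frac49\Delta+\frac{12\kappa_\pi}{1-\kappa}\Bigr)
(\Delta^\Theta_{est}+\Delta^\Psi_{est}+\Delta^\pi_{est}).
\end{split}
\end{equation}
Here the tolerances are evaluated at $(C,\delta/m)$, and
\[
\Delta=\frac{36\eta\sqrt{\kappa_\pi}}{(1-\kappa)(3\gamma_u-\eta\sqrt{\kappa_\pi})}.
\]
The three terms $\Delta_{est}$ are nonnegative oracle rates of order $1/C$. We do
not need their formulas, since we prove \eqref{eq:yha} without its second line.

For the standard transmission models, regularity is not an extra hypothesis.

\begin{prop}\label{prop:R}
In the Exp, Pow and Ray models, Assumption~\ref{a3} implies that a finite
regularity constant exists.
\end{prop}

The main step is the following comparison. Let $\Omega^+$ and $\Omega^-$ be
obtained from $\Omega^\star$ by setting every mixing probability to $1-\epsilon$
and to $\epsilon$, respectively. Put
\[
v_i^c=w_i^c(\Omega^+)-w_i^c(\Omega^-)\ge0 .
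\]

\begin{lemma}\label{lem}
Let $R$ be a regularity constant. Almost surely, for all $\Omega,\Omega'\in K$
and all $i,c$,
\begin{align}
|w_i^c(\Omega)-w_i^c(\Omega^\star)|&\le R^6\,v_i^c\,
\min\{1,\|\Omega_i-\Omega_i^\star\|\},\label{eq:dom}\\
-\nabla^2Q_1(\Theta\mid\Omega')&\succeq
-R^{-6}\,\nabla^2Q_1(\Theta^\star\mid\Omega^\star),\label{eq:comp}
\end{align}
and the analogue of \eqref{eq:comp} holds for $Q_2$.
\end{lemma}

The random quantities on the right involve only $\Omega^\star$ and $\Omega^\pm$.
Concentration at these three points thus controls the EM update on all of $K$.

\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:curv} hold on $K$, and
let $R$ be a regularity constant. Put
\[
\mu=\frac{\gamma_l}{2R^6},\qquad D=R^6\Bigl(1+\frac{2R}{\mu}\Bigr),\qquad
\sigma=\frac{\epsilon_\Theta(C,\delta)+\epsilon_\Psi(C,\delta)}{\mu}
+3D\,\epsilon_\pi(C,\delta).
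\]
Assume that 1) $\kappa_\pi\le1/(4D^2)$ and 2) $C\ge8(L/\gamma_l)\log(N^2/\delta)$.
Then with probability at least $1-5\delta$, simultaneously for all
$\Omega^{(0)}\in K$ and $m\ge0$,
\[
\|\Omega^{(m)}-\Omega^\star\|\le2^{-m}\|\Omega^{(0)}-\hat\Omega\|+2\sigma .
\]
\end{theorem}

Squaring this inequality gives the bound of YHA.

\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:curv} hold on $K$, and
let $R$ be a regularity constant. With $D$ as above, put
\[
\kappa_0=\min\Bigl\{\frac1{4D^2},\sqrt{\gamma_l},\frac{4\gamma_u^2}{\eta^2}\Bigr\},
\qquad \kappa=1-\frac{\kappa_\pi}{2+2\gamma_u^2}.
\]
If $m\ge1$, $\kappa_\pi\le\kappa_0$ and $C\ge8(L/\gamma_l)\log(N^2m/\delta)$, then
\eqref{eq:yha} holds without its second line, with probability at least
$1-5\delta$. If $\gamma_u\ge R$, one may replace $R$ by $\gamma_u$, and $\kappa_0$
then depends only on $(\gamma_l,\gamma_u,\eta)$.
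\end{corollary}

\noindent\textit{Remark 1}: The value of $\kappa$ is chosen to match the
coefficients in \eqref{eq:yha}. The initial error in Theorem~\ref{thm} is in fact
halved at every step. The oracle rates drop out because $\hat\Omega$ is itself an
EM update, so Assumption~\ref{a1} already bounds its error. We neither use nor
prove those rates as separate statements about $\hat\Omega$.

\medskip
It remains to treat the full space of YHA for arbitrary hazards and arbitrary
$\gamma_u$.

\begin{prop}\label{prop:full}
If $0\in K_\Psi$ and $\Psi^\star\ne0$, no constants $0<\gamma_l<\gamma_u<\infty$
satisfy \eqref{eq:curv}. This applies when $K_\Psi=\Xi_\Psi$ and
$0<\rho\le\|\Psi^\star\|_\star$. Hence the YHA theorem holds as printed, but
vacuously.
\end{prop}

\noindent\textit{Remark 2}: This is why we allow a general $K$. The absence of an
initialization condition should be understood relative to $K$: the algorithm may
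start anywhere in a set on which the assumptions hold, and its updates are
constrained to that set.

\section{Examples}\label{sec:ex}

The two examples concern the scope of the results and are not used in the proofs.
Both take the Pow model with $x_0=1$ and $T=N^3$, a uniform source,
$\epsilon=1/4$, $\pi_i^\star=1/2$ and $N$ large. Put $Y=\log T$. The base graph is
the cycle $1\to\cdots\to N-2\to1$ with the path $N-2\to N-1\to N$ attached. Each
of its edges has weight $1$ in $\Theta^\star$ and weight $N$ in $\Psi^\star$. The
scores are bounded in both examples. For fixed $N$, Chebyshev's inequality thus
gives Assumption~\ref{a1} with tolerances $O((C\delta)^{-1/2})$.

\subsection{A model satisfying the hypotheses}

Let $K_\Psi=\{\Psi^\star\}$, and let the weights of $\Theta$ on the base graph
range over $[1,1+1/Y]$, all other weights being zero. Then $R=1+Y$ is a regularity
constant.

The logarithm $y$ of the lag on the edge entering node $i$ is exponential, with
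rate $1$ if $Z_i=1$ and rate $N$ if $Z_i=0$. With probability $1-O(1/N)$, the
source lies on the cycle and differs from $i$, and all lags are below $N^2$. Node
$i$ is then activated, and its posterior odds at edge weight $\theta$ are
\[
\frac{\pi_i}{1-\pi_i}\,\frac{\theta}{N}\,e^{(N-\theta)y}.
\]
Outside a further event of probability at most $N^{-1/2}$, we have
$y\ge N^{-1/2}$ if $Z_i=1$, and $Ny\le\frac12\log N$ if $Z_i=0$. The odds are at
least $\sqrt N$ in the first case and at most $6/\sqrt N$ in the second. Hence,
uniformly on $K$,
\begin{equation}\label{eq:overlap}
\E[w_i(1-w_i)]\le\E|w_i-Z_i|=O(N^{-1/2}).
\end{equation}
Since $\|\nabla w_i\|\le2Rw_i(1-w_i)$, Assumption~\ref{a2} holds with
$\kappa_\pi=O(Y^2/N)$. The matrix $-\E\nabla^2Q_1$ is diagonal, and its entries
$\E[w_i\mathbf 1\{0<t_i<T\}]/\theta^2$ tend to $1/2$ uniformly. We may take
$\gamma_l=1/4$, $L=1$ and $\gamma_u=R\ge\eta$. Then $D=O(Y^{13})$, and
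$\kappa_\pi\le\kappa_0$ for large $N$.

\subsection{Dependence of the threshold on regularity}

Now fix the base weights of both networks at their true values. Add the edge
$N\to N-1$, with free weights $\theta,\psi\in[a,2a]$ in the two networks, where
$a=Y/N$, $\theta^\star=a$ and $\psi^\star=2a$. Shrinking a row does not increase
the nuclear norm, so $\rho=\|\Psi^\star\|_\star$ is allowed. Assumption~\ref{a3}
holds with $L=a^{-2}$.

The new edge matters only when $N$ is the source, so \eqref{eq:overlap} remains
valid. On such a cascade $w_{N-1}\in[1/8,7/8]$, because $aY\to0$. The probability
that $N$ is the source and activates $N-1$ is $q\sim\frac32aY/N=\frac32a^2$. By
\eqref{eq:hess}, the expected curvatures lie between $q/(32a^2)$ and $q/a^2$, so
\eqref{eq:curv} holds with $\gamma_l=1/32$ and $\gamma_u=2$. Also
\[
\frac{q}{64}\Bigl(\frac1{2a}-Y\Bigr)^2\le\eta^2\le\frac q{a^2}+\frac{Y^2}{N},
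\]
so $\eta$ stays between two positive constants. The derivatives of $\E w_{N-1}$
in $\theta$ and $\psi$ are at most $q/a+Y/N=O(a)$ in absolute value. Together
with \eqref{eq:overlap}, this gives $\kappa_\pi=O(1/N)$.

Nevertheless, EM has the familiar defect that equal components stay equal. If
$\theta=\psi$ at the current iterate, then $w_{N-1}=\pi_{N-1}$ on every cascade
with source $N$. Up to additive constants, $Q_1$ and $Q_2$ are then positive
multiples of the same function. Its maximizer on $[a,2a]$ is unique once the
sample contains such a cascade. Starting from $\theta=\psi$, we therefore have
$\|\Omega^{(m)}-\Omega^\star\|^2\ge a^2/2$ for all $m$. For fixed $N$ and $\delta$,
the right side of \eqref{eq:yha} tends to zero as $C\to\infty$ and then
$m\to\infty$. So if $\gamma_u$ is only required to satisfy \eqref{eq:curv}, no
positive continuous function $\kappa_0(\gamma_l,\gamma_u,\eta)$ works for all $K$.

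\section{Conclusion}

On parameter sets with a regularity constant, the YHA bound follows from one
comparison of posteriors, concentration at three points and the optimality
condition of the M-step. We have not optimized the powers of $R$. This constant
can grow exponentially with the degrees and the observation window, in which case
the condition on $\kappa_\pi$ is severe. It would be useful to replace the almost
sure bounds \eqref{eq:R} by moment bounds.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem}}

Fix $i$ and $c$ and drop them from $w$ and $v$. If the factor of one network
vanishes identically, then $w$ is constant on $K$ and \eqref{eq:dom} is trivial.
Otherwise $w=f(z)$, where
\[
f(z)=\frac1{1+e^{-z}},\qquad
z(\Omega)=\log\frac{\pi_i}{1-\pi_i}+\log p(\Theta_{\cdot i})-\log p(\Psi_{\cdot i}).
\]
By \eqref{eq:R} and $R\ge1/\{\epsilon(1-2\epsilon)\}$, the values of $z$ on $K$
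lie in an interval of length $4\log R\le2R$, and $\|\nabla z\|\le\sqrt3R$. Hence
\[
|z(\Omega)-z(\Omega^\star)|\le2R\min\{1,\|\Omega_i-\Omega_i^\star\|\},
\]
whereas
\[
z(\Omega^+)-z(\Omega^-)=\int_\epsilon^{1-\epsilon}\frac{du}{u(1-u)}
\ge4(1-2\epsilon)\ge\frac8R .
\]
The logarithms of $f$, $1-f$ and $f'=f(1-f)$ are $1$-Lipschitz, so each of these
functions varies by a factor of at most $R^4$ on the interval. The mean value
theorem, applied to $w(\Omega)-w(\Omega^\star)$ and to $v$, gives
\[
\frac{|w(\Omega)-w(\Omega^\star)|}{v}
\le R^4\,\frac{|z(\Omega)-z(\Omega^\star)|}{z(\Omega^+)-z(\Omega^-)}
\le R^6\min\{1,\|\Omega_i-\Omega_i^\star\|\}.
\]
In all cases the weights $w$ and $1-w$ vary on $K$ by a factor of at most $R^4$,
and $\lambda^2$ by a factor of at most $R^2$. So \eqref{eq:comp} and its analogue
follow term by term from \eqref{eq:hess}.\qed

\subsection{Proof of Theorem~\ref{thm}}

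We use the matrix Chernoff inequality \citep[Corollary~5.2 and
Remark~5.3]{tropp2012}. If $X_1,\dots,X_C$ are independent $d\times d$ matrices
with $0\preceq X_c\preceq LI$ and $\E X_c\succeq\gamma I$, then
$\bar X\succeq\frac\gamma2I$ with probability at least $1-d\,e^{-C\gamma/(8L)}$.

\medskip\noindent\textit{The event.} Apply Assumption~\ref{a1} with
$\Omega=\Omega'$ equal to each of $\Omega^\star,\Omega^+,\Omega^-$. Apply the
Chernoff inequality, with $d\le N^2$, to
$-\nabla^2Q_1(\Theta^\star\mid\Omega^\star)$ and
$-\nabla^2Q_2(\Psi^\star\mid\Omega^\star)$. All five conclusions hold with
probability at least $1-5\delta$, and we work on this event. There
$\|\bar v-\E\bar v\|\le2\epsilon_\pi$. By \eqref{eq:comp}, the functions
$Q_1(\cdot\mid\Omega)$ and $Q_2(\cdot\mid\Omega)$ are $\mu$-strongly concave for
every $\Omega\in K$.

\medskip\noindent\textit{The E-step.} Apply Assumption~\ref{a2} to the two
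parameters obtained from $\Omega^\star$ by moving only $\pi_i$, to $1-\epsilon$
and to $\epsilon$. This gives $\E\bar v_i\le\sqrt{\kappa_\pi}$. Fix any
$\Omega\in K$ and put $b_i=C^{-1}\sum_c|w_i^c(\Omega)-w_i^c(\Omega^\star)|$. By
\eqref{eq:dom},
\[
b_i\le R^6\bigl(\sqrt{\kappa_\pi}\,\|\Omega_i-\Omega_i^\star\|
+|\bar v_i-\E\bar v_i|\bigr),
\]
and therefore
\begin{equation}\label{eq:b}
\|b\|\le R^6\bigl(\sqrt{\kappa_\pi}\,\|\Omega-\Omega^\star\|+2\epsilon_\pi\bigr).
\end{equation}

\medskip\noindent\textit{The M-step.} Write
$M(\Omega)=(\tilde\Theta,\tilde\Psi,\tilde\pi)$, $h=\tilde\Theta-\Theta^\star$ and
$G=\E\nabla Q_1(\Theta^\star\mid\Omega^\star)$. Since $w_i^c(\Omega^\star)$ is the
conditional mean of $Z_i^c$ given the cascade, $\E Q_1(\cdot\mid\Omega^\star)$ is
the expected complete-data log-likelihood up to a constant. By Jensen's
inequality it is maximized at $\Theta^\star$. The optimality conditions on the
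convex set $K_\Theta$ thus give
$\langle G,h\rangle\le0\le\langle\nabla Q_1(\tilde\Theta\mid\Omega),h\rangle$. By
strong concavity,
\begin{align*}
\mu\|h\|^2&\le\langle\nabla Q_1(\Theta^\star\mid\Omega)
-\nabla Q_1(\tilde\Theta\mid\Omega),h\rangle\\
&\le\langle\nabla Q_1(\Theta^\star\mid\Omega)-G,h\rangle
\le(R\|b\|+\epsilon_\Theta)\|h\|.
\end{align*}
The last step holds because, by \eqref{eq:R}, column $i$ of
$\nabla Q_1(\Theta^\star\mid\Omega)-\nabla Q_1(\Theta^\star\mid\Omega^\star)$ has
norm at most $Rb_i$. In the same way
$\mu\|\tilde\Psi-\Psi^\star\|\le R\|b\|+\epsilon_\Psi$. Projection onto the cube
is nonexpansive and $\E\bar w(\Omega^\star)=\pi^\star$, so
$\|\tilde\pi-\pi^\star\|\le\|b\|+\epsilon_\pi$. Adding the three bounds and using
\eqref{eq:b}, we get
\begin{equation}\label{eq:step}
\|M(\Omega)-\Omega^\star\|\le D\sqrt{\kappa_\pi}\,\|\Omega-\Omega^\star\|+\sigma
\le\tfrac12\|\Omega-\Omega^\star\|+\sigma\qquad\text{for all }\Omega\in K.
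\end{equation}
At $\Omega=\Omega^\star$ this says $\|\hat\Omega-\Omega^\star\|\le\sigma$.
Iterating \eqref{eq:step} gives
\[
\|\Omega^{(m)}-\Omega^\star\|
\le2^{-m}\bigl(\|\Omega^{(0)}-\hat\Omega\|+\sigma\bigr)+2(1-2^{-m})\sigma,
\]
which proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor}}

Apply Theorem~\ref{thm} with $\delta/m$ in place of $\delta$. Since $1/\mu\le D$,
we have $\sigma\le D(\epsilon_\Theta+\epsilon_\Psi+3\epsilon_\pi)$. By
Cauchy--Schwarz and $D^2\le1/(4\kappa_\pi)$,
\[
\|\Omega^{(m)}-\Omega^\star\|^2\le2\cdot4^{-m}\|\Omega^{(0)}-\hat\Omega\|^2
+\frac{22}{\kappa_\pi}(\epsilon_\Theta^2+\epsilon_\Psi^2+\epsilon_\pi^2).
\]
The coefficients in \eqref{eq:yha} are larger. Indeed, $\kappa_\pi\le1/4$ gives
$1/4<\kappa<1$, and $12/(1-\kappa)\ge24/\kappa_\pi$. With
$x=\eta\sqrt{\kappa_\pi}\in(0,2\gamma_u]$,
\[
\frac{\Delta}{\eta^2\kappa_\pi}=\frac{36}{(1-\kappa)\,x(3\gamma_u-x)}
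\ge\frac{16}{(1-\kappa)\gamma_u^2}\ge\frac{32}{\kappa_\pi}.
\]
The last assertion holds because $D$ depends only on $R$ and $\gamma_l$.\qed

\subsection{Proof of Proposition~\ref{prop:R}}

We treat $\Theta$, the argument for $\Psi$ being the same. Implied constants may
depend on the model and on $K$, but not on the cascade or the column $\theta$. In
all three models $\phi$ is bounded, and hence so are $p$, $\Lambda$ and
$\nabla\Lambda$. Since $K$ is bounded, it suffices to prove
$\|\nabla\lambda\|\lesssim\lambda(\theta)$.

By convexity, some $\Omega'\in K$ has all its free entries positive. For this
parameter, $w_i(\Omega')\gtrsim\lambda(\Theta'_{\cdot i})\gtrsim\|\nabla\lambda\|$.
Assumption~\ref{a3} and \eqref{eq:hess} give
$w_i(\Omega')\|\nabla\lambda\|^2\le L\lambda(\theta)^2$, so
\begin{equation}\label{eq:cube}
\|\nabla\lambda\|^3\lesssim\lambda(\theta)^2 .
\end{equation}
For Exp and Pow, the nonzero values of $\|\nabla\lambda\|$ are at least
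$\min\{1,1/T\}$, and we are done.

For Ray, fix one of the finitely many activation orders up to node $i$ that have
positive probability, and label the earlier nodes $1,\dots,k$ in that order.
Whether a likelihood factor is positive depends only on the order. The lags
$x_l=t_i-t_l$ therefore have positive density on $T>x_1>\dots>x_k>0$, and by
continuity \eqref{eq:cube} holds on the closure of this set. If none of
$\theta_1,\dots,\theta_k$ is free, then $\nabla\lambda=0$. Otherwise let
$\theta_j$ be the first free one. Taking $x_1=\dots=x_j=T$ and the other lags zero
in \eqref{eq:cube} gives $\theta_1+\dots+\theta_j\gtrsim1$. For general lags it
follows that
$\lambda(\theta)\ge(\theta_1+\dots+\theta_j)x_j\gtrsim x_j\ge\|\nabla\lambda\|/\sqrt N$.\qed

\subsection{Proof of Proposition~\ref{prop:full}}

For $0<\tau\le1$ the matrix $\tau\Psi^\star$ lies in $K_\Psi$. By \eqref{eq:hess},
\[
\nabla^2Q_2(\tau\Psi^\star\mid\Omega^\star)
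=\tau^{-2}\,\nabla^2Q_2(\Psi^\star\mid\Omega^\star).
\]
So \eqref{eq:curv} would force $\gamma_u\ge\gamma_l/\tau^2$ for every such
$\tau$.\qed

\end{document}
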